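# Average-energy games with spare capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bounded average-energy game, a controller must keep the level of a store in $[0,U]$ against an adversary while minimizing the long-run average of that level. With numbers in binary, these games are EXPTIME-complete.

We show that an arbitrarily small relative margin removes the exponential cost. Consider a deterministic turn-based game with one store, in which capacity $U$ is feasible. We compute a controller that stays in $[0,(1+\varepsilon)U]$ and whose average-energy exceeds the optimum for capacity $U$ by at most $\varepsilon U$. The lower bound and the initial level are not relaxed. The method is a reduction to mean-payoff games of size polynomial in the input length and in $1/\varepsilon$. With the polynomial-time algorithm for mean-payoff games given in recent preprints, it is a fully polynomial approximation scheme. It also handles any fixed number of long-run averages of Lipschitz costs, together with Büchi conditions. Neither the spare capacity nor the additive error can be dropped.

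## 1 Introduction

**Bounded average-energy games.** Bouyer, Markey, Randour, Larsen and Laursen [1] studied two-player games on weighted graphs in which the payoff is the long-run average of the accumulated weight. They singled out one variant as the appropriate model for applications. In this variant, written $AE_{LU}$, the accumulated weight must also stay between $0$ and a capacity $U$. It comes from a case study [8] in which a pump must keep an oil accumulator within safe limits, and should keep the average oil level low to reduce wear.

The algorithm of [1] creates one copy of the game for each level $0,\dots,U$. Its running time, and the table describing its strategy, are thus exponential in the number of digits of $U$. This is unavoidable for the exact problem, which is EXPTIME-complete. However, the hardness proofs need a store that tells a level from the next integer. We ask whether synthesis remains hard when the store may be one percent larger and the average may be off by one percent of the capacity.

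**Motivating example.** Rounding the weights does not answer this question. Suppose that a play fills the lower half of the store in steps of size $a$, fills the upper half in steps of size $a'$, empties it at once, and repeats. For small $a$ and $a'$, its average-energy is close to
$$\frac{3a+a'}{4(a+a')}\,U .$$
This ranges from $U/4$ to $3U/4$ according to the ratio of two weights, both of which may be exponentially smaller than $\varepsilon U$. Rounding can also turn a cycle of weight zero into one that eventually violates any bound. An approximation scheme must therefore keep the weights exact, and still measure the time spent in exponentially long stretches of a play.

**Contributions.** Table 1 summarizes the results. All games are finite, deterministic and turn-based, and have a single store.

| Capacity allowed | Error on the average-energy | Complexity |
|---|---|---|
| $U$ | none | EXPTIME-complete [1] |
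| $U$ | $\varepsilon U$ | EXPTIME-hard [2] |
| $(1+\varepsilon)U$ | none | EXPTIME-hard (from [1]) |
| $(1+\varepsilon)U$ | $\varepsilon U$ | **polynomially equivalent to mean-payoff games**, so in P by [11] |

*Table 1: Two-player $AE_{LU}$ games, with weights and $U$ in binary and $1/\varepsilon$ in unary.*

A) We first consider a store that discards excess energy. In this model we approximate the optimal mean cost within any additive error, with *no* spare capacity (Thm. 6, Cor. 7). This is the technical core. The two quantities involved, energy and cost, are merged into one weight. To do so, we let the adversary report the accumulated cost, and let the controller bet energy against false reports.

B) We then reduce $AE_{LU}$ games with spare capacity to a single mean-payoff game of polynomial size (Thm. 10). The reduction allows a fixed number of averages of Lipschitz, level-dependent costs, and any number of Büchi conditions. It yields controllers of polynomial size, and the approximation scheme (Thm. 11). For most values of $U$, no spare capacity is needed (Cor. 12).

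C) We observe that the form of these guarantees cannot be improved (Thm. 13). The approximate problem is as hard as mean-payoff games. Neither margin can be removed, and the dependence on $1/\varepsilon$ cannot be made polylogarithmic.

The reductions use only classical facts. The polynomial running times additionally use Theorem 2, quoted from a recent preprint. The degrees of our polynomials are large, and we have not tried to reduce them.

**Related work.** Energy games with hard and with weak upper bounds were introduced in [2]. Work following [1] treats average-energy without an upper bound and in several dimensions [3], and with existentially quantified bounds [16]. Hélouët, Markey and Raha [13] allow limited violations of the upper bound, and their exact two-player problems of this kind remain EXPTIME-complete.

For the weak upper bound, Brázdil et al. [5] minimize the mean cost in polynomial time in one-player systems where energy is only consumed or fully reloaded. Bruyère et al. [7] combine energy and mean-payoff objectives for two players, without a capacity and in pseudo-polynomial time. Chatterjee et al. [9] approximate initial credits by rounding, under an assumption on the weights of cycles. We know of no earlier approximation scheme for the average-energy under a capacity.

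Several ingredients have precedents. Comparison with an optimum that has fewer resources is known as resource augmentation [18]. Letting the opponent select a linear objective, and switching between objectives by feedback, appears in [10, 14]. Our scheduling of several averages is Blackwell's approachability argument [4]. Disciplining a forecaster by betting against him is the principle of game-theoretic probability [17].

## 2 Preliminaries

**Graph games.** A game $G=(S_1,S_2,E,w)$ is a finite directed graph on $S=S_1\uplus S_2$ with weights $w:E\to\mathbb Z$. Parallel edges are allowed, and each state has an outgoing edge. Player $\mathcal P_i$ chooses the edge at the states of $S_i$. A play is an infinite path $\pi=e_1e_2\dots$ from a given initial state. An *infix* is a finite sequence of consecutive edges of a play. Numbers are written in binary.

**Payoffs of plays.** The energy level after $n$ edges is $EL_n=\sum_{i\le n}w(e_i)$. The average-energy is
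$$AE(\pi)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^{n}EL_i .$$
A play *respects capacity* $U$ if $0\le EL_n\le U$ for all $n$. We write $\mathrm{val}(U)$ for the least $t$ such that $\mathcal P_1$ can ensure both capacity $U$ and $AE\le t$. The least such $t$ exists whenever he can ensure capacity $U$ [1]. Otherwise we put $\mathrm{val}(U)=\infty$.

**Strategies.** A strategy maps finite histories to edges, and its *outcomes* are the plays consistent with it. A *controller* is a strategy of $\mathcal P_1$ given by a Boolean circuit that updates a register after each edge and outputs his choices. Its size is the size of the circuit.

**Mean-payoff games.** In a mean-payoff game, $\mathcal P_1$ wins a play if $\liminf_n EL_n/n\ge0$. Rational weights are handled by clearing denominators.

A *potential* is a partial function $p$ from states to nonnegative numbers with the following property. At each state $v$ of its domain, some outgoing edge if $v\in S_1$, and every outgoing edge if $v\in S_2$, leads to a state $v'$ of the domain and satisfies
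$$p(v')\le p(v)+w(e).$$
If $\mathcal P_1$ always picks such an edge, every infix has weight at least $-\max p$.

**Lemma 1** ([2, 6, 12]). *In a mean-payoff game with $N$ states and weights bounded by $W$ in absolute value, the winning region of $\mathcal P_1$ is the domain of a potential bounded by $NW$. From a memoryless strategy that wins from a state, shortest-path computations give a potential that is defined at that state and has the same bound.*

The next result is Theorem 1 of Comin [11], who credits the first polynomial bound to OpenAI.

**Theorem 2** ([11]). *The values of a mean-payoff game, and optimal memoryless strategies, can be computed in deterministic polynomial time.*

## 3 Long-Run Averages with a Weak Upper Bound

A *battery game* $\mathcal B$ is a game with a capacity $B\in\mathbb N$ and a second integer label $c(e)$ on each edge, called its *gain*. Let $W$ and $C$ be the largest absolute weight and gain. The battery starts at level $B$, and an edge $e$ changes its level from $b$ to $\min(B,b+w(e))$. A play is *safe* if this level is never negative.

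Some edges may be marked as *releases*. They cancel the obligations of $\mathcal P_1$ concerning past gains, and will be used in Sect. 4 to switch between objectives. A strategy is *$(K,\kappa)$-good* if its outcomes are safe and each of their release-free infixes with $n$ edges has total gain at least $-K-\kappa n$.

**Problem (battery).** Given $\mathcal B$ and an integer $H\ge1$, either report correctly that there is no $(H,0)$-good strategy, or compute an integer $K$ and a $(K,3)$-good controller.

We allow time polynomial in $C$, in $\log H$ and in the size of $\mathcal B$. The loss of $3$ per edge becomes negligible when the gains are scaled up.

### 3.1 The reduction

**Intuition.** Cut a play into *phases* at the moments when the battery overflows. Within a phase the battery level is a plain sum, so it can be the weight of a mean-payoff game. At the end of a phase, we add the gain of the phase to that weight, multiplied by a large number.

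The difficulty is that this gain has exponentially many possible values. We only store an interval, called a *band*, that is supposed to contain it. Player $\mathcal P_2$ reports when the gain reaches an end of the band. He may lie, but $\mathcal P_1$ can bet against him. If the reports fall too far below the truth, $\mathcal P_1$ earns more energy than any real battery could hold, and uses it to cancel the phase. Bands widen as the phase gets longer, so polynomially many suffice.

**Parameters.** For an integer $m\ge1$ to be fixed below, put
$$\theta=\frac1{C+2},\qquad q=1+\frac\theta3,\qquad D=\frac{40m}\theta,\qquad P=\frac{8D}\theta,\qquad \ell=\frac P\theta,$$
$$\Lambda=B+W+1,\qquad \hat H=PH+3\ell .$$

For each *stage* $i\in\{0,\dots,m\}$, let $T_i=P2^i$. The *bands* of stage $i$ are the $2P$ intervals $[j2^i,(j+1)2^i]$ with $-P\le j<P$. They cover $[-T_i,T_i]$. For a band $I$, we write $I^-$ and $I^+$ for its endpoints, $i$ for its stage, and $\Delta=2^i$ for its width.

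The *stakes* are $0$ and the numbers $\Lambda,\Lambda q^{-1},\Lambda q^{-2},\dots$, down to the first one that is at most $(2P+\hat H)^{-m-1}$.

**Subdivision.** Replace each edge $e$ of $\mathcal B$ by a path of $\ell$ edges. The last edge of the path carries $w(e)$, and it is a release if $e$ is. The other edges have weight $0$.

Gains are now attached to states, and are collected on leaving them. Original states have gain $0$. The inner states of the path have gains in $\{-1,0,1\}$ that sum to $P(c(e)+1)$. This is possible since $\ell-1\ge P(C+1)$. We write $V$ for the states of the subdivided game and $c(v)$ for their gains.

**The game $\mathcal M$.** We call the states of $\mathcal M$ *nodes*. In Table 2, $r\in V$ is the state in which the phase began, $v\in V$ is the current state, $\beta$ is a stake, and $y$ is an endpoint of a band of stage $i$. The initial node is $\mathsf{start}(v_{\rm init})$.

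| Node (owner) | Move | Target | Weight |
|---|---|---|---|
| $\mathsf{start}(r)$ ($\mathcal P_2$) | begin | $\mathsf{point}(r,r,0,0)$ | $\eta$ |
| $\mathsf{point}(r,v,i,y)$ ($\mathcal P_2$) | enter the band $I$ of stage $i$ with $I^-=y$ | $\mathsf{bet}(r,v,I,0)$ | $0$ |
| | enter the band $I$ of stage $i$ with $I^+=y$ | $\mathsf{bet}(r,v,I,\Lambda)$ | $0$ |
| $\mathsf{bet}(r,v,I,\beta)$ ($\mathcal P_1$) | choose a stake $\beta'$ | $\mathsf{check}(r,v,I,\beta')$ | $-\max(0,\beta'-\beta)$ |
| | buy out | $\mathsf{start}(r)$ | $B-\Lambda$ |
| $\mathsf{check}(r,v,I,\beta)$ ($\mathcal P_2$) | audit | $\mathsf{start}(r)$ | $B$ |
| | restart | $\mathsf{start}(v)$ | $\Lambda(I^-+4D\Delta)$ |
| | report $I^+$ | $\mathsf{point}(r,v,i',I^+)$ | $\eta$ |
| | report $I^-$ | $\mathsf{point}(r,v,i',I^-)$ | $\beta+\eta$ |
| | continue | $\mathsf{move}(r,v,I,\beta)$ | $0$ |
| $\mathsf{move}(r,v,I,\beta)$ (owner of $v$) | non-release edge $e$ to $v'$ | $\mathsf{bet}(r,v',I,\beta)$ | $w(e)+\beta c(v)/\Delta$ |
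| | release $e$ to $v'$ | $\mathsf{point}(r,v',m,T_m)$ | $w(e)+\eta$ |

*Table 2: The mean-payoff game $\mathcal M$.*

Three rules complete the definition.

- In a report, $i'=i+1$ if the reported endpoint is $\pm T_i$ and $i<m$. Otherwise $i'=i$. As $P$ is even, $\pm T_i$ are endpoints in stage $i+1$.
- If $I$ is the lowest band of stage $m$, the only move at $\mathsf{bet}(r,v,I,\beta)$ is to buy out.
- The bonus is $\eta=1/(N+1)$, where $N$ is the number of nodes.

**Size.** The numbers $N$ and $\hat H/H$ are bounded by a polynomial in $m$, $C$, $\log H$ and the size of $\mathcal B$. We take the least $m$ such that
$$2^m\ge\hat H\qquad\text{and}\qquad \Lambda2^{-m}\le\eta. \tag{1}$$
This $m$ is polynomially bounded. Hence $\mathcal M$ has polynomially many nodes, and its weights have a common denominator with polynomially many bits.

### 3.2 From good strategies to $\mathcal M$

A *configuration* is a pair $(v,b)$ of a state and a battery level $b\in\{0,\dots,B\}$.

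**Lemma 3.** *Suppose that $\mathcal B$ has an $(H,0)$-good strategy. Then there is a partial function $h$ from configurations of the subdivided game to $[0,\hat H]$, defined at the initial configuration, with the following property. From each $(v,b)$ in the domain, $\mathcal P_1$ can force the next configuration $(v',b')$ to be in the domain and, unless the edge is a release, to satisfy*
$$h(v',b')\le h(v,b)+c(v)-\theta .$$

*Proof.* For a history $\rho$ of $\mathcal B$ consistent with the strategy, let $g(\rho)\in\{0,\dots,H\}$ be the largest loss of gain on a consistent release-free continuation, possibly empty. Then $g(\rho e)\le g(\rho)+c(e)$ for every consistent non-release edge $e$. Let $h_0(v,b)$ be the minimum of $g$ over the consistent histories ending in $(v,b)$. By playing as after a minimizing history, $\mathcal P_1$ stays in the domain of $h_0$, and obtains $h_0(v',b')\le h_0(v,b)+c(e)$ on non-release edges.

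On original states, put $h=Ph_0+2\ell$. Along the path that replaces an edge allowed by these choices, add $c(v)-\theta$ at each step. The partial sums lie in $[-2\ell,\ell]$. The full sum is $P(c(e)+1)-\theta\ell=Pc(e)$, so the inequality also holds on the last edge of the path. ∎

**Lemma 4.** *If $\mathcal B$ has an $(H,0)$-good strategy, then $\mathcal P_1$ wins $\mathcal M$.*

*Proof.* Player $\mathcal P_1$ remembers two configurations in the domain of $h$: the current one $(v,b)$, and the *root* $(r,b_r)$. Both start as the initial configuration. At $\mathsf{move}$ nodes he follows Lemma 3 and updates $(v,b)$. After an audit or a buy-out, he resets $(v,b)$ to the root. After a restart, $(v,b)$ becomes the root.

Let $\alpha$ be $B$ plus the weight accumulated since the last $\mathsf{start}$ node. Define
$$A=\alpha-b,\qquad z=h(v,b)-h(r,b_r),$$
$$u_i(y)=y-z+4D2^i,\qquad \Phi_i(u)=\Lambda\left(\frac{D2^i}{u}\right)^{m}\quad(u>0).$$
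Here $A$ is the reserve available for betting. The number $u_i(y)$ is small when a report $y$ is far below $z$. The function $\Phi_i$ is positive, decreasing and convex. By (1),
$$\Phi_i(u)\le\eta\quad\text{whenever }u\ge2D2^i. \tag{2}$$

For the current band, write $u^\pm=u_i(I^\pm)$, so that $u^+=u^-+\Delta$. We maintain three invariants.

* **(a)** At $\mathsf{point}(r,v,i,y)$, we have $u_i(y)>0$ and $A\ge\Phi_i(u_i(y))$.
* **(b)** At $\mathsf{bet}$, $\mathsf{check}$ and $\mathsf{move}$ nodes, $u^+>0$ and $A\ge\Phi_i(u^+)$. If $u^+>D\Delta$, then also $A+\beta\ge\Phi_i(u^-)$.
* **(c)** At $\mathsf{check}$ and $\mathsf{move}$ nodes, $u^+>D\Delta$ and $\beta^*/q\le\beta\le q\beta^*$, where $\beta^*=\Phi_i(u^-)-\Phi_i(u^+)$.

We first check that, if $u^+>D\Delta$, then $\beta^*$ lies between the smallest positive stake and $\Lambda$. By convexity and $D\ge2m$,
$$\beta^*\le\Lambda\big((1-1/D)^{-m}-1\big)\le\Lambda .$$
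Since $|z|\le\hat H$ and $4D\le P$, we have $u^+\le(2P+\hat H)\Delta$. Hence
$$\beta^*\ge\Delta\,|\Phi_i'(u^+)|\ge(\Delta/u^+)^{m+1}\ge(2P+\hat H)^{-m-1}.$$

We now go through the moves.

*Begin.* At a $\mathsf{start}$ node, $A\ge0$ and $z=0$. After the move, $A\ge\eta$ and $u_0(0)=4D$. So (a) follows from (2).

*Entering a band.* If $y=I^-$, then $A\ge\Phi_i(u^-)\ge\Phi_i(u^+)$. If $y=I^+$, then $A\ge\Phi_i(u^+)$, and the stake $\Lambda$ is at least $\beta^*$ when $u^+>D\Delta$. In both cases (b) holds.

*Betting.* If $u^+\le D\Delta$, then $A\ge\Lambda$ by (b), and $\mathcal P_1$ buys out. The lowest band of stage $m$ is never reached, since it would give $u^+\le(2+4D-P)2^m<0$. If $u^+>D\Delta$, he moves the stake towards $\beta^*$ without passing it.

- If $\beta\le\beta^*$, he takes the largest stake $\beta'\le\beta^*$. The sum of reserve and stake is unchanged, so the new reserve is at least $\Phi_i(u^-)-\beta'\ge\Phi_i(u^+)$.
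- If $\beta>\beta^*$, he takes the least stake $\beta'\ge\beta^*$. The reserve is unchanged, and $A+\beta'\ge\Phi_i(u^+)+\beta^*=\Phi_i(u^-)$.

Thus (b) and (c) hold.

*Reports.* If the stage is unchanged, (a) follows from (b). If it increases, then $u_{i+1}(y)=u_i(y)+2D2^{i+1}$ and the new reserve is at least $\eta$. So (a) follows from (2).

*Releases.* The battery level increases by at most $w(e)$, so the new reserve is at least $\eta$. Since $z\le\hat H\le T_m$, we have $u_m(T_m)\ge4D2^m$. Again (2) gives (a).

*Non-release edges.* Write $c=c(v)$. The new reserve is at least $A+\beta c/\Delta$. By Lemma 3, the new values of $u^\pm$ are at least $u^\pm-c+\theta$, which is positive. It therefore suffices to prove
$$\Phi_i(u-c+\theta)\le\Phi_i(u)+\beta c/\Delta\qquad\text{for }u\in\{u^-,u^+\}. \tag{3}$$
The interval $[u^--1,\,u^++2]$ has length at most $4\Delta$ and lies above $(D-2)\Delta$. On it, $|\Phi_i'|$ varies by a factor of at most
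$$\Big(1+\frac4{D-2}\Big)^{m+1}\le e^{\theta/4}\le q .$$
One of its values there is $\beta^*/\Delta$. By (c), all its values there are within a factor $q^2\le1+\theta$ of $\beta/\Delta$.

For $c=1$, the function $\Phi_i$ thus increases by at most $(1-\theta)(1+\theta)\beta/\Delta\le\beta/\Delta$. For $c=-1$, it decreases by at least $(1+\theta)(1+\theta)^{-1}\beta/\Delta=\beta/\Delta$. For $c=0$, it decreases. This proves (3).

The invariants give $\alpha\ge0$ at all times. Now consider a segment of the play between consecutive $\mathsf{start}$ nodes.

- If it ends with an audit, its weight is $\alpha\ge0$.
- If it ends with a buy-out, its weight is $\alpha-\Lambda\ge0$.
- If it ends with a restart, its weight is $\alpha-B+\Lambda(u^-+z)$. This is at least $\Lambda z$, because $u^-\ge1$ and $\Lambda\ge B$.

The values of $z$ at successive restarts telescope. So every prefix of the play has weight at least $-\Lambda\hat H-B$, and $\mathcal P_1$ wins. ∎

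### 3.3 From $\mathcal M$ to a controller

The controller simulates $\mathcal M$ and makes all reports truthfully. Bets then create no energy. The bonuses $\eta$ could in principle accumulate, and we use the integrality of the battery to exclude this.

**Lemma 5.** *From a memoryless winning strategy in $\mathcal M$, one can compute in polynomial time an integer $K$ and a $(K,3)$-good controller for $\mathcal B$.*

*Proof.* By Lemma 1, compute a potential $p$ of $\mathcal M$ defined at the initial node.

*The controller.* It plays in the subdivided game and stores a node of $\mathcal M$ and two integers $x$ and $y$. At a $\mathsf{start}$ node, it sets $x=B$ and $y=0$. When an edge $e$ is played from $v$, it adds $w(e)$ to $x$. It also replaces $y$ by $T_m$ if $e$ is a release, and otherwise by
$$y^{\rm next}=\min(T_m,\;y+c(v)).$$

At the nodes of $\mathcal P_1$, it follows $p$. At the $\mathsf{move}$ nodes of $\mathcal P_2$, it copies the real opponent. It makes the remaining choices of $\mathcal P_2$ itself.

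- At a $\mathsf{point}$ node, it enters a band containing $y$ and $y^{\rm next}$.
- At a $\mathsf{check}$ node, it restarts if $x>B$. Otherwise it continues if $y^{\rm next}\in I$. In the remaining case $y$ is an endpoint of $I$, and it reports $y$.

It never audits. Note that $x\le B$ at $\mathsf{move}$ nodes, so $x\le B+W$ at all times.

*Removing the bonuses.* For a node $\nu$ with first component $r$, define
$$a(\nu)=B+p(\nu)-p(\mathsf{start}(r))$$
whenever both terms exist. They exist at every node of the simulation. Along a simulated move that does not lead to a $\mathsf{start}$ node, $a$ increases by at most the weight of the move.

The $N+1$ intervals $(j\eta,(j+1)\eta]$, for $0\le j\le N$, partition $(0,1]$. One of them contains no value $a(\nu)$ modulo $1$. Let $\varphi\in[0,1)$ be its left endpoint. Then, for every integer $x$,
$$a(\nu)\le x+\varphi+\eta\quad\Longrightarrow\quad a(\nu)\le x+\varphi. \tag{4}$$

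*The invariant.* We claim that at $\mathsf{point}$ nodes the stored $y$ is the one in the node, and $a(\nu)\le x+\varphi$. At nodes with a band $I$ and a stake $\beta$, we claim that $y\in I$ and
$$a(\nu)+\beta\,\frac{I^+-y}{\Delta}\le x+\varphi. \tag{5}$$
We check each kind of move.

- A $\mathsf{start}$ node has $a=B=x$, so the claim after *begin* follows from (4).
- On entering a band, either $\beta=0$ or $y=I^+$. Hence (5) holds.
- A change of stake preserves (5), because $0\le(I^+-y)/\Delta\le1$.
- Before a report, (5) reads $a\le x+\varphi$ if $y=I^+$, and $a+\beta\le x+\varphi$ if $y=I^-$. In both cases the next node has $a\le x+\varphi+\eta$, and (4) applies.
- After a release, $a\le x+\varphi+\eta$ for the updated $x$, and (4) applies.
- On a non-release edge with $y^{\rm next}=y+c(v)$, the left side of (5) increases by at most $w(e)$. The right side increases by exactly $w(e)$.
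- The remaining case is a non-release edge with $y=T_m$ and $c(v)=1$. Here $y=I^+$ before and after the move, and $a$ increases by at most $w(e)+\Lambda2^{-m}\le w(e)+\eta$. Again (4) applies.

A buy-out that follows $p$ requires $a(\nu)\ge\Lambda$, whereas (5) gives $a(\nu)<B+W+1=\Lambda$. So no buy-out occurs, and the lowest band of stage $m$ is never entered. In particular $y$ never equals $-T_m$, so the band required at a $\mathsf{point}$ node always exists. Between two real edges there is at most one restart or report, so the simulation does not stall.

*Safety.* After each real edge, the simulation reaches a $\mathsf{check}$ node $\nu$ before $x$ is reset. This node belongs to $\mathcal P_2$, so $p$ satisfies the inequality of its audit edge. That inequality says $a(\nu)\ge0$. By (5), $x\ge-\varphi>-1$, hence $x\ge0$. The battery level is $\min(B,x)$, so the play is safe.

*Gains.* Consider a complete release-free phase from $r$ to $v$. Let it have $n$ edges and gain $g$, and end with a restart from a node $\nu$ whose band $I$ has stage $i$. The inequality of the restart edge, together with $a(\nu)\le\Lambda$, gives
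$$p(\mathsf{start}(v))-p(\mathsf{start}(r))\le\Lambda\,(1+I^-+4D2^i).$$
Also, $I^-\le y\le g$.

Phases begin and end in original states, so $n\ge\ell\ge T_0$. If $i\ge1$, then $y$ has reached $\pm T_{i-1}$ by unit steps, so $n\ge T_{i-1}$. In all cases $\theta n\ge\theta T_i/2=4D2^i\ge1$. Therefore
$$g\ \ge\ \frac{p(\mathsf{start}(v))-p(\mathsf{start}(r))}{\Lambda}-2\theta n. \tag{6}$$

A release-free infix consists of complete phases and at most two parts of phases. The gain of such a part is at least the change in $y$, hence at least $-2T_m$. Put $K=4T_m+\lceil\max p/\Lambda\rceil$. Summing (6), a release-free infix with $n$ edges has gain at least $-K-2\theta n$.

Finally, take a release-free infix of $\mathcal B$ with $n_0$ edges and gain $g_0$. Its subdivision has $\ell n_0$ edges and gain $P(g_0+n_0)$. Thus $P(g_0+n_0)\ge-K-2Pn_0$, and $g_0\ge-K-3n_0$.

The controller stores polynomially many bits and makes $O(\ell)$ simulated moves per edge of $\mathcal B$. It is therefore described by a circuit that can be built in polynomial time. ∎

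### 3.4 Complexity

Lemmas 4 and 5 give the following reduction.

**Theorem 6.** *Given a battery game $\mathcal B$ and $H\ge1$, one can build a mean-payoff game $\mathcal M$ in time polynomial in $C$, $\log H$ and the size of $\mathcal B$, such that:*

1. *if $\mathcal B$ has an $(H,0)$-good strategy, then $\mathcal P_1$ wins $\mathcal M$;*
2. *a memoryless winning strategy in $\mathcal M$ yields, in polynomial time, an integer $K$ and a $(K,3)$-good controller.*

**Corollary 7.** *Consider a game with a battery of capacity $B$, rational edge costs $f(e)\in[0,1]$ and a rational threshold $t\in[0,1]$. In time polynomial in the input length and $1/\varepsilon$, one can either report correctly that no safe strategy ensures upper mean cost at most $t$, or compute a safe controller that ensures upper mean cost at most $t+\varepsilon$. The capacity is $B$ in both cases.*

*Proof.* Let $J=\lceil4/\varepsilon\rceil$ and $c(e)=\lceil J(t-f(e))\rceil$, with no releases. Suppose that a safe strategy achieves $t$. Then $\mathcal P_1$ wins the mean-payoff game with weights $c$ on configurations, in which unsafe edges lead to a losing sink. Lemma 1 gives an $(H,0)$-good strategy, where $H$ is $J$ times the number of states of that game. Conversely, a $(K,3)$-good controller has upper mean cost at most $t+4/J$. Apply Theorems 6 and 2. ∎

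## 4 Average-Energy with Lower- and Upper-Bounded Energy

We return to a hard capacity $U\ge1$ and initial level $0$. A *cost function* is a map $f:E\times[0,2]\to[0,2]$ that is $1$-Lipschitz in its second argument. We assume that its values at rational points are rational and can be computed in polynomial time. Its long-run average on a play is
$$\mathrm{Avg}_f(\pi)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nf(e_i,EL_i/U).$$
The choice $f(e,x)=x$ gives $AE/U$. Functions of $e$ alone give ordinary mean costs.

Fix $k\ge1$. An *instance* consists of a game $G$ with an initial state, a capacity $U$, cost functions $f_1,\dots,f_k$, rational thresholds $t_1,\dots,t_k\in[0,2]$, and a possibly empty family $\mathcal F$ of sets of states. For $\varepsilon\in[0,1]$, let $\mathrm{Spec}(\varepsilon)$ be the set of plays that

- respect capacity $(1+\varepsilon)U$,
- satisfy $\mathrm{Avg}_{f_i}\le t_i+\varepsilon$ for all $i$, and
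- visit each $F\in\mathcal F$ infinitely often.

**Problem (approximate $AE_{LU}$).** Given an instance and $\varepsilon\in(0,1]$, either report correctly that $\mathcal P_1$ cannot ensure $\mathrm{Spec}(0)$, or compute a controller that ensures $\mathrm{Spec}(\varepsilon)$.

### 4.1 The reduction

**Intuition.** Player $\mathcal P_1$ announces a coarse level after each edge. We must keep the deviation between the true and the announced level small. A battery can check that this deviation never falls by much. With the signs reversed, it can check that the deviation never rises by much. We let $\mathcal P_2$ choose which check is active, and also which long-run objective is being pursued.

**Discretization.** We may assume that $1/\varepsilon$ is an integer. Put $J=(19+3k)/\varepsilon$. After multiplying $U$ and all weights by $J$, we may assume that $\delta=U/J$ is an integer. For $j\in\{0,\dots,J\}$, define $\chi(e,j)\in\mathbb Z^k$ by
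$$\chi_i(e,j)=\big\lfloor J\big(f_i(e,j/J)-t_i\big)\big\rfloor-1 .$$
Its entries are bounded by $3J$ in absolute value. For a level $X=j\delta+d$, the Lipschitz condition gives
$$\chi_i(e,j)\le J\big(f_i(e,X/U)-t_i\big)\qquad\text{if }0\le d\le\delta, \tag{7}$$
$$J\big(f_i(e,X/U)-t_i\big)\le\chi_i(e,j)+7\qquad\text{if }0\le d\le5\delta. \tag{8}$$

A *task* is either a set $F\in\mathcal F$, or a probability vector $\lambda\in\mathbb R^k$ whose entries are multiples of $1/J$.

**The battery game.** The game $\mathcal B$ has capacity $\delta$. Its states record a state $s$ of $G$, a coarse level $j\in\{0,\dots,J\}$, a mode $\mu\in\{+1,-1\}$ and a task. An initial edge of weight $-\delta$ leads to the initial state of $G$, with $j=0$, $\mu=+1$ and an arbitrary task. Each subsequent *round* has three edges.

1. Player $\mathcal P_2$ chooses the mode and the task. The weight is $\delta$ if the mode changes, which refills the battery, and $0$ otherwise. The edge is a release if the task changes.
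2. The owner of $s$ chooses an edge $e$ of $G$, leading to some $s'$. The weight is $0$.
3. Player $\mathcal P_1$ chooses $j'\in\{0,\dots,J\}$ such that $\rho=w(e)-(j'-j)\delta$ satisfies $|\rho|\le\delta$. The weight is $\mu\rho$. Under a task $\lambda$, the gain is $\lceil-\lambda\cdot\chi(e,j')\rceil$. Under a task $F$, the gain is $-10$, and the edge is a release if $s'\in F$.

All other gains are $0$. If no $j'$ is available, the only edge is a self-loop of weight $-\delta-1$. Gains are bounded by $3J$, and for fixed $k$ the size of $\mathcal B$ is polynomial in the input length and $J$. Put $H=3J|S|(U+1)$.

### 4.2 Correctness

**Lemma 8.** *If $\mathcal P_1$ can ensure $\mathrm{Spec}(0)$, then $\mathcal B$ has an $(H,0)$-good strategy.*

*Proof.* Let $R$ be the set of pairs $(s,X)$, with $0\le X\le U$, from which $\mathcal P_1$ can ensure $\mathrm{Spec}(0)$ when starting at level $X$. The averages and the Büchi conditions do not depend on finite prefixes. So winning strategies never leave $R$, and $R$ induces a subgame that $\mathcal P_2$ cannot leave.

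For each task we choose a memoryless strategy on all of $R$.

- For a task $\lambda$, give a move along $e$ to level $X'$ the weight $\lceil-\lambda\cdot\chi(e,\lfloor X'/\delta\rfloor)\rceil$. By (7), a strategy ensuring $\mathrm{Spec}(0)$ wins this mean-payoff game. Lemma 1 gives a strategy under which every infix has weight at least $-H$.
- For a task $F$, take an attractor strategy that enters $F$ at least once in every $|R|$ moves.

In $\mathcal B$, player $\mathcal P_1$ computes the true level $X$, follows the strategy of the current task, and announces $j=\lfloor X/\delta\rfloor$. The deviation $d=X-j\delta$ lies in $[0,\delta)$ and changes by $\rho$ in each round. Hence the announcements are legal.

By induction, the battery level is at least $d$ in mode $+1$ and at least $\delta-d$ in mode $-1$. So the play is safe. The task is constant on a release-free infix. Its gain is therefore at least $-H$ under a task $\lambda$, and at least $-10|R|\ge-H$ under a task $F$. ∎

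**Lemma 9.** *From an integer $K$ and a $(K,3)$-good controller for $\mathcal B$, one can compute in polynomial time a controller for $G$ that ensures $\mathrm{Spec}(\varepsilon)$.*

*Proof.* The new controller runs the given one, stores the true level $X$, and chooses the modes and tasks itself.

*Choosing the mode.* Let $d=X-j\delta$, and let $b$ be the battery level. At the start of a round, switch from $+1$ to $-1$ if $d\ge3\delta$, and from $-1$ to $+1$ if $d\le2\delta$. We claim that
$$b\le d\le4\delta\ \text{ in mode }+1,\qquad\qquad \delta\le d\le5\delta-b\ \text{ in mode }-1 .$$
After the initial edge, $b=d=0$. A switch sets $b=\delta$, and it occurs with $\delta\le d\le4\delta$, so it preserves the claim.

A move in mode $+1$ starts with $d<3\delta$. It adds $\rho\le\delta$ to $d$, and at most $\rho$ to $b$. A move in mode $-1$ starts with $d>2\delta$. It adds $\rho\ge-\delta$ to $d$, and at most $-\rho$ to $b$. Both preserve the claim.

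Since $b\ge0$, we obtain $0\le d\le5\delta$. Thus $0\le X\le U+5\delta\le(1+\varepsilon)U$, and (8) applies after every round.

*Choosing the task.* Suppose that a task $F$ is kept for $n'$ rounds without entering $F$. Goodness gives $-10n'\ge-K-9n'$, so $n'\le K$. Hence $F$ is entered within $K+1$ rounds. If a task $\lambda$ is kept for $n'$ rounds, goodness and the rounding of the gains give
$$\lambda\cdot\sum\chi\le K+10n',$$
where the sum is over these rounds.

Divide time into epochs of $n=(3J|\mathcal F|+1)(K+1)$ rounds. In each epoch, first select each $F\in\mathcal F$ in turn until it is entered. This ensures the Büchi conditions. Then select a single task $\lambda$ for the rest of the epoch. The sum $Y$ of the vectors $\chi$ over the whole epoch satisfies
$$\lambda\cdot Y\le3J|\mathcal F|(K+1)+K+10n\le11n .$$

To choose $\lambda$, keep a vector $Q\in\mathbb N^k$, initially $0$. Take $\lambda$ within $\ell_1$-distance $k/J$ of $Q/\|Q\|_1$, or arbitrary if $Q=0$. Since $\|Y\|_\infty\le3Jn$,
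$$Q\cdot Y\le(11+3k)\,n\,\|Q\|_1 .$$
At the end of the epoch, replace $Q$ by $Q'=\max\big(0,\;Q+Y-(12+3k)n\mathbf 1\big)$, coordinatewise. The entries of $Y-(12+3k)n\mathbf 1$ are bounded by $4Jn$ in absolute value. Hence
$$\|Q'\|_2^2\le\|Q\|_2^2-2n\|Q\|_1+16kJ^2n^2 .$$
The norm $\|Q\|_2$ thus cannot increase once it reaches $8kJ^2n$, and one epoch increases it by at most $4kJn$. It therefore never exceeds $12kJ^2n$.

The sum of $Y_i-(12+3k)n$ over all past epochs is at most $Q_i$. So the upper average of $\chi_i$ is at most $12+3k$. By (8),
$$\mathrm{Avg}_{f_i}\le t_i+\frac{19+3k}J=t_i+\varepsilon .$$
All stored numbers are integers with polynomially many bits. ∎

### 4.3 The approximation scheme

Combining Lemmas 8 and 9 with Theorem 6 proves the main result.

**Theorem 10.** *Fix $k$. Given an instance and $\varepsilon\in(0,1]$, one can build a mean-payoff game $\mathcal M$ in time polynomial in the input length and $1/\varepsilon$, such that:*

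1. *if $\mathcal P_1$ can ensure $\mathrm{Spec}(0)$, then he wins $\mathcal M$;*
2. *a memoryless winning strategy in $\mathcal M$ yields, in polynomial time, a controller that ensures $\mathrm{Spec}(\varepsilon)$.*

*With Theorem 2, the approximate $AE_{LU}$ problem is therefore solvable in time polynomial in the input length and $1/\varepsilon$.*

**Optimization.** A search over thresholds turns this into an approximation scheme for the value.

**Theorem 11.** *Given $G$, $U$ and $\varepsilon\in(0,1]$, one can, in time polynomial in the input length and $1/\varepsilon$, either report correctly that $\mathrm{val}(U)=\infty$, or compute a controller whose outcomes respect capacity $(1+\varepsilon)U$ and satisfy*
$$AE\le\mathrm{val}(U)+\varepsilon U .$$

*Proof.* Assume that $1/\varepsilon$ is an integer. Apply Theorem 10 with $k=1$, $f_1(e,x)=x$, $\mathcal F=\emptyset$ and accuracy $\varepsilon/2$, for each threshold $0,\varepsilon/2,\varepsilon,\dots,1$. Return the controller for the least successful threshold. If $\mathrm{val}(U)$ is finite, then it lies in $[0,U]$, and that threshold is at most $\mathrm{val}(U)/U+\varepsilon/2$. ∎

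**Most capacities need no margin.** Since $\mathrm{val}$ is nonincreasing, it can drop sharply at only a few capacities.

**Corollary 12.** *There is an algorithm that takes $G$, $\varepsilon\in(0,1]$ and integers $1\le U_0\le U<2U_0$, runs in time polynomial in the input length and $1/\varepsilon$, and only returns controllers that respect capacity $U$. For each $G$, $\varepsilon$ and $U_0$, and for all but at most $\varepsilon U_0$ values of $U$, it returns a controller with $AE\le\mathrm{val}(U)+\varepsilon U$ whenever $\mathrm{val}(U)<\infty$.*

*Proof.* Let $d=\lfloor\varepsilon^2U_0/5\rfloor$. If $d=0$, then $U<10/\varepsilon^2$. In this case solve the game exactly, using the expansion of [1] into a mean-payoff game and Theorem 2.

Otherwise apply Theorem 11 with capacity $U-d$ and accuracy $d/(2U_0)\ge\varepsilon^2/20$. A returned controller respects capacity $U$, and has $AE\le\mathrm{val}(U-d)+d$, where $d\le\varepsilon U_0/2$. The guarantee can thus fail in only two ways.

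- We have $\mathrm{val}(U)<\mathrm{val}(U-d)=\infty$. This holds for at most $d$ values of $U$.
- Both values are finite and differ by more than $\varepsilon U_0/2$. Finite values lie in $[0,2U_0]$, so this happens at most $4/\varepsilon$ times in each residue class modulo $d$.

The number of exceptions is at most $5d/\varepsilon\le\varepsilon U_0$. ∎

### 4.4 Complexity lower bounds

Known constructions show that the guarantees of Theorem 11 have the right form.

**Theorem 13.** *The following hold for two-player $AE_{LU}$ games.*

1. *For each fixed $\varepsilon\in(0,1]$, mean-payoff games reduce in polynomial time to the approximate $AE_{LU}$ problem.*
2. *Without spare capacity, it is EXPTIME-hard to decide whether $\mathrm{val}(U)$ is finite.*
3. *It is EXPTIME-hard to distinguish the case $\mathrm{val}(U)=0$ from the case where $\mathrm{val}(U')\ge1$ for all $U'$.*

*In particular, no polynomial-time algorithm achieves a purely multiplicative error on the average-energy, whatever the spare capacity. Nor can the running time in Theorem 11 be polynomial in the input length and $\log(1/\varepsilon)$.*

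*Proof.* (1) Take a mean-payoff game with $N$ states and weights bounded by $W\ge1$. Add an initial edge of weight $NW$. After each original edge, insert a state of $\mathcal P_1$ with a self-loop of weight $-1$ and an exit of weight $0$. Let $U=(N+1)W$, and ask for $AE\le U$.

If $\mathcal P_1$ wins the mean-payoff game, he follows a potential and uses the self-loops to discard all energy above it. This respects capacity $U$. If he loses, $\mathcal P_2$ can force a negative level, whatever the capacity.

(2) This is the EXPTIME-hardness of energy games with a lower and an upper bound [2].

(3) Countdown games are EXPTIME-complete [15]. In [1], a countdown game with initial value $c_0$ is turned into a game whose first edge has weight $c_0$ and whose other weights are nonpositive. Player $\mathcal P_1$ can ensure nonnegative levels and $AE\le0$ exactly when he wins the countdown game.

Take $U=c_0$, so that larger capacities make no difference. On a play with nonnegative levels, the level is eventually constant, so $AE$ is an integer. Ensuring $AE<1$ is therefore the same as ensuring $AE=0$.

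The last two claims follow from (3) and $\mathrm P\ne\mathrm{EXPTIME}$, taking $\varepsilon=1/(2U)$ for the second. ∎
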